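# Near-Optimal Kernel Query Complexity of Adversarial Regression with Doubly Non-negative Weighting Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le, Nguyen, Yamada, Blanchet and Nguyen robustify kernel-weighted regression by letting an adversary move a doubly non-negative Gram matrix within a log-determinant or Bures-Wasserstein ball. With $N$ samples, their method uses order $N^2$ kernel evaluations, whereas the nominal estimator uses $N$. We determine, up to a factor $\log N$, how much of this cost can be avoided. Fix the divergence and the radius, and suppose that the Gram matrix has unit diagonal and is accessed only through its entries. For $d$ parameters, large $N$ and small $\varepsilon$, every randomized algorithm that finds a $(1+\varepsilon)$-approximate minimizer must read $\Omega(\min\{N^2,Nd/\varepsilon\})$ entries, even for squared losses and the Gaussian kernel. Conversely, $O(Nd\log N/\varepsilon)$ entries suffice for all non-negative, convex, differentiable losses with positive optimal value. No decay of the spectrum is assumed. The algorithm estimates the worst-case weights from a few sampled columns, and double non-negativity controls the variance of this estimate.

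## 1 Introduction

We consider the cost of fitting a parameter $\beta\in\mathbb R^d$ to $N$ samples whose weights are chosen by an adversary. Let $\ell(\beta)=(\ell_1(\beta),\dots,\ell_N(\beta))$ collect the losses of the samples. The adversarially reweighted estimate of Le et al. [1] minimizes

$$
F(\beta)=\max\big\{\langle\Omega,V(\ell(\beta))\rangle:\ \Omega\succeq0,\ \Omega\ge0,\ \varphi(\Omega,\widehat\Omega)\le\rho\big\},\tag{1}
$$

where

$$
V(\ell)=\begin{bmatrix}0&\ell^\top\\ \ell&0\end{bmatrix},\qquad \widehat\Omega=\begin{bmatrix}1&\omega^\top\\ \omega&K\end{bmatrix}.
$$

Here $\widehat\Omega$ is the Gram matrix of a test covariate and the $N$ training covariates. Thus $\omega$ holds the nominal weights, and $K$ holds the kernel values between training samples. The function $\varphi$ is either the log-determinant or the Bures-Wasserstein divergence:

$$
\mathbb D(\Omega,\widehat\Omega)=\operatorname{Tr}[\Omega\widehat\Omega^{-1}]-\log\det(\Omega\widehat\Omega^{-1})-(N+1),
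$$

$$
\mathbb W(\Omega,\widehat\Omega)=\operatorname{Tr}\big[\Omega+\widehat\Omega-2(\widehat\Omega^{1/2}\Omega\widehat\Omega^{1/2})^{1/2}\big].
$$

**Example 1.1 (Kernel smoothers).** The losses $\ell_i(\beta)=(\beta-y_i)^2$ give the robust Nadaraya-Watson (NW) estimator, for which $d=1$. The losses $\ell_i(\beta)=(x_i^\top\beta-y_i)^2$ cover robust locally linear regression.

The main results of [1] reduce the maximization in (1) to a univariate dual problem. That problem still involves every entry of $K$, while the nominal estimate needs only $\omega$. For tractability, the experiments in [1] keep at most $50$ neighbors of each test point. We ask how many entries of $K$ are really needed.

Counting kernel evaluations is a standard way to prove unconditional lower bounds for kernel methods [2, 4, 5]. The closest work is that of Fernandez, Woodruff and Yasuda [5], who obtain nearly tight bounds for kernel ridge regression and kernel $k$-means. The corresponding algorithms use low-rank approximations of $K$ [3], whose cost grows with the effective dimension or the target rank. Problem (1) has no ridge term and no target rank, and it is already non-trivial when all eigenvalues of $K$ are bounded away from zero.

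Entrywise non-negativity has been exploited to estimate kernel sums, top eigenvectors and products with non-negative vectors [6, 7]. The fast products in those papers rely on density estimation structures built from the covariates, so they lie outside the entry model. We know of no earlier subquadratic upper bound, or superlinear lower bound, on the number of entries needed to minimize (1).

**Contributions.** Let the divergence and the radius be fixed, and let $\widehat\Omega$ have unit diagonal.

- For large $N$ and small $\varepsilon$, a $(1+\varepsilon)$-approximate minimizer of (1) requires $\Omega(\min\{N^2,Nd/\varepsilon\})$ entries. This holds for squared losses and Gaussian Gram matrices of covariates in $\mathbb R^N$.
- For all non-negative, convex, differentiable losses with positive optimal value, $O(Nd\log N/\varepsilon)$ entries suffice. In particular, the complexity of the robust NW estimate is $\min\{N^2,N/\varepsilon\}$ up to a factor $\log N$.
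- Two nearby problems require $\Omega(N^2)$ entries. One is to approximate $F$ uniformly in $\beta$ when $d\approx\sqrt N$. The other is to approximately minimize the log-determinant objective with $d=1$ when negative entries are allowed.

**Organization of the paper.** Section 2 sets up the query model and describes the geometry of (1). Sections 3 and 4 give the lower and upper bounds, and Section 5 gives the two examples. Complete proofs are in Appendix A.

**Notations.** We write $X\ge0$ for entrywise non-negativity, $X\succeq0$ for positive semidefiniteness, and $\|u\|_K=(u^\top Ku)^{1/2}$. The $j$-th basis vector is $\mathbf e_j$, and $x_\pm=\max\{\pm x,0\}$. Constants in $O$, $\Omega$, $\lesssim$ and $\asymp$ depend only on $\varphi$ and $\rho$. Logarithms are natural.

## 2 A Query Model for Doubly Non-negative Matrices

Fix $\varphi\in\{\mathbb D,\mathbb W\}$ and $\rho>0$, and put $F^\star=\inf_\beta F(\beta)$.

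**Assumption 2.1 (Admissible instances).**

(i) Each $\ell_i:\mathbb R^d\to\mathbb R_+$ is convex and differentiable, and $\inf_\beta\|\ell(\beta)\|_2>0$.

(ii) The matrix $\widehat\Omega$ is positive definite, entrywise non-negative, and has unit diagonal.

**Definition 2.2 (Query algorithm).** A query algorithm knows the losses and $\omega$. It may use randomness and unlimited computation, and it reads entries of $K$ adaptively. Its cost is the largest number of entries that it reads. It is *$\varepsilon$-accurate* on an instance if its output satisfies $F(\widehat\beta)\le(1+\varepsilon)F^\star$ with probability at least $2/3$.

Write $F(\beta)=G(\ell(\beta))$. The function $G$ is a maximum of linear forms with non-negative coefficients, so it is sublinear and monotone. To a non-zero vector $\ell\ge0$ we attach three numbers,

$$
A=\omega^\top\ell,\qquad B=\|\ell\|_K,\qquad C=\|\ell\|_2 .
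$$

Since $K\succeq\omega\omega^\top$, $K_{ii}=1$ and $0\le K_{ij}\le1$, they satisfy

$$
0\le A\le B,\qquad C\le B\le\|\ell\|_1\le\sqrt N\,C.\tag{2}
$$

Only $B$ is unknown to the algorithm. Let $\mathcal C=\{(A,B,C):B>0,\ 0\le A\le B,\ 0\le C\le B\}$. Set $\|u\|_{\mathbb D}^2=\|u\|_K^2$ and $\|u\|_{\mathbb W}^2=\|u\|_K^2+\|u\|_2^2$.

**Proposition 2.3 (Geometry of the worst-case loss).** *There is a function $\Psi$, depending only on $\varphi$ and $\rho$, such that $G(\ell)=\Psi(A,B,C)$ for all non-zero $\ell\ge0$. It is smooth near $\mathcal C$ and positively homogeneous of degree one. Moreover:*

*(i) On $\mathcal C$ we have $\Psi\asymp B$, and the partial derivatives satisfy $\Psi_A\asymp1$, $\Psi_B\asymp1$ and $0\le\Psi_C\lesssim1$. If $\varphi=\mathbb D$, then $\Psi_C=0$.*

*(ii) For all $\ell,\ell'\ge0$ with $\ell\ne0$, there is $t\ge0$ such that*

$$
\|\ell'-t\ell\|_\varphi^2\lesssim G(\ell')\big(G(\ell')-\nabla G(\ell)^\top\ell'\big).
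$$

The gradient of $G$ is the vector of worst-case weights, up to a factor two:

$$
\nabla G(\ell)=\Psi_A\,\omega+\Psi_B\,\frac{K\ell}{B}+\Psi_C\,\frac{\ell}{C}\ \ge0.\tag{3}
$$

Convexity and homogeneity give $\nabla G(\ell)^\top\ell'\le G(\ell')$ for all $\ell'\ge0$, with equality at $\ell'=\ell$.

**Remark 2.4 (On the assumptions).** By (2) and Proposition 2.3(i), the last condition of Assumption 2.1(i) is equivalent to $F^\star>0$. If some $\beta$ makes all losses vanish, it is optimal and can be found without queries. The Gaussian, Laplacian and Matérn kernels, in their usual normalization, have unit diagonal. For $\mathbb D$, any positive diagonal can be normalized by rescaling the losses, because $\mathbb D$ is invariant under congruence.

## 3 Lower Bound using a Hidden Matching

We first show that robustness has an unavoidable price in kernel evaluations.

**Theorem 3.1 (Lower bound).** *There is a constant $L$, depending only on $\varphi$ and $\rho$, with the following property. For all $N\ge L$, $d\ge1$ and $0<\varepsilon\le1/L$, there are squared losses $\ell_i(\beta)=(x_i^\top\beta-y_i)^2$ and a family of Gaussian Gram matrices of covariates in $\mathbb R^N$, satisfying Assumption 2.1, such that every algorithm that is $\varepsilon$-accurate on the whole family has cost*

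$$
\Omega\big(\min\{N^2,\ Nd/\varepsilon\}\big).
$$

*If $d=1$ and $N$ is even, the losses are those of the NW estimator with responses $\pm1$.*

In particular, order $N^2$ entries are needed as soon as $\varepsilon\le d/N$.

**Sketch of Proof of Theorem 3.1.** As in [2, 4, 5], we hide similar samples among nearly orthogonal ones. Given disjoint pairs of samples, called *twins*, set

$$
\omega_i=N^{-1/2},\qquad K_{ij}=\frac1N+\frac12\,\mathbf 1\{i,j\text{ are twins}\}\quad(i\ne j).\tag{4}
$$

This is a Gram matrix of the kernel $\exp(-\|z-z'\|_2^2)$. Indeed, put the test covariate at the origin and give every training covariate squared norm $\frac12\log N$. Make them mutually orthogonal, except that twins lie at squared distance $-\log(\frac12+\frac1N)\in(0,\log N)$. The covariates are distinct, so $\widehat\Omega\succ0$. For these matrices,

$$
A=\frac{\|\ell\|_1}{\sqrt N},\qquad B^2=\Big(1-\frac1N\Big)C^2+A^2+\sum_{\text{twins }\{i,j\}}\ell_i\ell_j.\tag{5}
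$$

Let $L\ge16$ be a constant to be chosen, and put

$$
k=\min\{d,\lfloor N/L\rfloor\},\qquad n=k\lfloor N/(2k)\rfloor,\qquad \delta^2=L\max\{\varepsilon,k/N\}.
$$

Then $N/4\le n\le N/2$ and $0<\delta\le1$. Take $n$ *slots*, and give each slot $u$ a color $j(u)\in\{1,\dots,k\}$, using every color $n/k$ times. Slot $u$ contains two samples $(u,+)$ and $(u,-)$, with losses $(1-\beta_{j(u)})^2$ and $(1+\beta_{j(u)})^2$. The remaining $N-2n$ samples have zero loss. Only the first $k$ coordinates of $\beta$ matter, and we discard the others.

For a pair of slots $e=\{u,v\}$, let $a_e=\mathbf e_{j(u)}+\mathbf e_{j(v)}$. The twins are drawn as follows.

1. Draw $\theta$ uniformly from $\{-1,1\}^k$.
2. Make each pair $e$ an edge, independently, with probability $1/n$.
3. Give each pair an independent sign $b_e\in\{-1,1\}$ with mean $\delta\,a_e^\top\theta/2$.
4. Call an edge *isolated* if it meets no other edge. For every isolated edge $e=\{u,v\}$, make $(u,b_e)$ and $(v,b_e)$ twins.

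The adversary favors twins, and this pulls the minimizer toward $\theta$. The next two lemmas bound the mutual information between $\theta$ and the output.

**Lemma 3.2 (Accurate outputs are informative).** *If $L$ is large enough and the algorithm is $\varepsilon$-accurate on every matrix of this family, then $I(\theta;\widehat\beta)\gtrsim k$.*

**Lemma 3.3 (Entries are uninformative).** *An algorithm of cost $Q$ satisfies $I(\theta;\widehat\beta)\le\delta^2Q/n$.*

Together they give $Q\gtrsim nk/\delta^2\gtrsim\min\{Nk/\varepsilon,N^2\}$. Either $k=d$ or $k\gtrsim N$, and the theorem follows in both cases.

## 4 Upper Bound using Sampled Columns

We now show that the lower bound is attained up to one logarithm, for every admissible loss.

**Theorem 4.1 (Upper bound).** *For all $N\ge2$, $d\ge1$ and $0<\varepsilon\le1/2$, there is an algorithm that is $\varepsilon$-accurate on every instance satisfying Assumption 2.1 and has cost*

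$$
O\big(\min\{N^2,\ Nd\log N/\varepsilon\}\big).
$$

The bound does not involve the condition number of $K$, a Lipschitz constant, or the size of the minimizer. If $\varphi=\mathbb D$ and $\omega=0$, then $F$ is a multiple of $\|\ell(\beta)\|_K$. Hence the theorem also covers the minimization of $\ell(\beta)^\top K\ell(\beta)$ for any positive definite, non-negative $K$ with unit diagonal.

**Sketch of Proof of Theorem 4.1.** The unknown vector in (3) is $K\ell$. We estimate it by one rescaled column of $K$.

**Lemma 4.2 (One column).** *Let $\ell\ge0$ be non-zero. Draw an index $i$ with probability $p_i=\ell_i(K\ell)_i/B^2$, and set $g=K\mathbf e_i/(K\ell)_i$. Then*

$$
g\ge0,\qquad g^\top\ell=1,\qquad \mathbb E[g]=\frac{K\ell}{B^2},\qquad \mathbb E[gg^\top]\preceq\frac{K}{B^2}.
$$

The last inequality uses both $K\ge0$ and $K\succeq0$. The step that uses $K\ge0$ is the diagonal majorization of Lee and Seung [9].

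Although $p$ is unknown, we can sample from it by rejection. A *trial* draws $i$ and $j$ independently with probabilities proportional to $\ell$, reads $K_{ij}$, and accepts $i$ with probability $K_{ij}$. An accepted index has law $p$. By (2), a trial is accepted with probability $B^2/\|\ell\|_1^2\ge1/N$. See [8] for a related sampler, which draws columns of a positive semidefinite matrix by squared length.

Run trials until $m$ indices have been accepted, and let $\tau$ be the number of trials. Read the $m$ columns, which also reveals the denominators $(K\ell)_i$. Let $\bar g$ be the average of the $m$ vectors $g$. Put $\widehat B=\max\{A,\,C,\,\|\ell\|_1\sqrt{m/\tau}\}$ and

$$
\widehat w=\frac{\Psi_A\,\omega+\Psi_B\,\widehat B\,\bar g+\Psi_C\,\ell/C}{\Psi},\tag{6}
$$

where $\Psi$ and its derivatives are evaluated at $(A,\widehat B,C)\in\mathcal C$.

**Proposition 4.3 (Estimated weights).** *Computing $\widehat w$ takes at most $2mN$ queries in expectation, and always $\widehat w\ge0$ and $\widehat w^\top\ell=1$. For a fixed $\ell'\ge0$, let $r=G(\ell')/G(\ell)$ and $\mu=\nabla G(\ell)^\top\ell'/G(\ell)$, so that $0\le\mu\le r$. Then*

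$$
\mathbb E\big[(\widehat w^\top\ell'-\mu)^2\big]\le\frac{M_0}{m}\,r(r-\mu),
$$

*where $M_0$ depends only on $\varphi$ and $\rho$.*

Think of $\ell$ as the current loss vector and $\ell'$ as an optimal one. Their estimated separation is then $1-\mu$ up to noise, and the mean square of the noise is $O((1-\mu)/m)$. This is why $m\asymp1/\varepsilon$ columns per step suffice.

We feed these estimates to a center-of-gravity method. Stochastic cutting planes were used in [10], and Marsden et al. [11] observed that they need to be accurate only in the direction of the optimum. Our cuts are soft, in the spirit of probabilistic bisection [12], and we allow approximate centroids, as in [13]. The cuts use the convex, non-decreasing function

$$
\chi(s)=\max\{s,\ s/12,\ -1/12\}.
$$

**Lemma 4.4 (Soft cuts).** *If a real random variable $s$ has a log-concave density and standard deviation $\sigma$, and $|\mathbb E s|\le\sigma/30$, then $\mathbb E\,e^{-\chi(s)}\le1$.*

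Set $h=\varepsilon/4$, $\kappa=1/960$ and $\eta=\kappa h$.

**Lemma 4.5 (Starting body).** *Without queries, one can choose a convex body $\mathcal P\subset\mathbb R^d$ and a number $1\le R\lesssim N$ such that $\min_{\mathcal P}F\le(1+\eta)F^\star$ and $\max_{\mathcal P}F\le RF^\star$.*

Let $m=\lceil2M_0/(\kappa^2h)\rceil$ and $T=\lceil240\,d\log(R/\eta)\rceil$, and let $\pi_1$ be the uniform density on $\mathcal P$. For $t=1,\dots,T$, the algorithm does the following.

1. Choose $\beta_t$ with $\|\Sigma_t^{-1/2}(\beta_t-\bar\beta_t)\|_2\le1/30$, where $\bar\beta_t$ and $\Sigma_t$ are the mean and covariance of $\pi_t$.
2. Compute $\widehat w_t$ from (6) at $\ell=\ell(\beta_t)$, using fresh randomness.
3. Set $s_t(\beta)=h^{-1}\sum_i\widehat w_{t,i}\nabla\ell_i(\beta_t)^\top(\beta-\beta_t)$ and $\pi_{t+1}\propto\pi_t\,e^{-\chi(s_t)}$.

It returns $\beta_t$ for a uniformly random $t$.

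By Lemma 4.4, the total unnormalized mass never increases. By Proposition 4.3, each round in which $\beta_t$ is inaccurate raises the unnormalized log-density near the optimum by a constant in expectation. The other rounds lower it very little. Since a near-optimal region has initial mass $(\eta/R)^d$, most rounds must be accurate. Only second moments are used, and no stage is needed to select among the iterates.

## 5 Two Examples with Quadratic Cost

A common way to speed up a regression problem is to build a surrogate that is accurate for every $\beta$ and then minimize it. This approach cannot match Theorem 4.1 in general.

**Proposition 5.1 (Uniform approximation).** *There is $\varepsilon_1>0$, depending only on $\varphi$ and $\rho$, with the following property. For every prime $q\ge5$, there are admissible squared losses with $d=q^2$ and $N=q^4+1$ for which $\Omega(N^2)$ queries are needed to output, with probability $2/3$, a function $\widehat F$ satisfying $|\widehat F-F|\le\varepsilon_1F$ everywhere. This holds already for matrices of the form (4).*

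For these values of $N$ and $d$, minimization to constant accuracy costs only $O(N^{3/2}\log N)$, whatever the admissible losses.

Positive definiteness alone is not sufficient either. Let $\bar F$ denote (1) without the constraint $\Omega\ge0$. It is defined for every $\widehat\Omega\succ0$, and it equals $F$ when $\widehat\Omega\ge0$.

**Proposition 5.2 (Negative entries).** *Let $\varphi=\mathbb D$, let $N\ge4$ be even, and let $\Lambda\ge1$. Take the NW losses, with half of the responses equal to $1$ and half equal to $-1$. Consider positive definite matrices $\widehat\Omega$ with unit diagonal and all entries at least $-2/(N-2)$. Minimizing $\bar F$ within a factor $\Lambda$, with probability $2/3$ on each such matrix, requires $\Omega(N^2)$ queries.*

**Concluding Remarks.** For a fixed radius and a unit diagonal, the quadratic cost in [1] can be reduced to $\min\{N^2,Nd/\varepsilon\}$, up to a logarithm, and no further. We have not closed the factor $\log N$ or determined the dependence on $\rho$. Our bounds count kernel evaluations only. We claim no running time for the centroid computations, and the lower bound does not apply to algorithms that inspect the covariates.

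## A Proofs

### A.1 Proofs of Section 2

Write $V=V(\ell)$ for a non-zero $\ell\ge0$. By [1, Theorems 3.2 and 4.2], the value $G(\ell)$ equals

$$
\min_{\gamma I\succ\widehat\Omega^{1/2}V\widehat\Omega^{1/2}}\ \gamma\rho-\gamma\log\det\big(I-\gamma^{-1}\widehat\Omega^{1/2}V\widehat\Omega^{1/2}\big)\qquad\text{for }\mathbb D,\tag{7}
$$

$$
\min_{\gamma I\succ V}\ \gamma(\rho-\operatorname{Tr}\widehat\Omega)+\gamma^2\big\langle(\gamma I-V)^{-1},\widehat\Omega\big\rangle\qquad\text{for }\mathbb W.\tag{8}
$$

Without the constraint $\Omega\ge0$, these formulas hold for every $\widehat\Omega\succ0$ [1, Propositions 3.4 and 4.4].

The argument in [1] that the maximizer for (7) is non-negative treats $\widehat\Omega^{1/2}$ as entrywise non-negative, which it need not be. The conclusion is nevertheless correct. The maximizer is $\sum_{j\ge0}(\widehat\Omega V/\gamma)^j\widehat\Omega$, and this series converges because $\widehat\Omega V$ has spectral radius $A+B<\gamma$, as computed next.

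**Proof of Proposition 2.3 for $\mathbb D$.** We have $\widehat\Omega^{1/2}V\widehat\Omega^{1/2}=xy^\top+yx^\top$, where $x=\widehat\Omega^{1/2}(1,0)$ and $y=\widehat\Omega^{1/2}(0,\ell)$. Here $\|x\|_2=1$, $\|y\|_2=B$ and $x^\top y=A$. The eigenvalues are therefore $A\pm B$ and zeros. Thus (7) is the Lagrange dual of the planar problem

$$
\Psi(A,B)=\max\Big\{\sigma_1(A+B)+\sigma_2(A-B):\ \sigma_1,\sigma_2>0,\ \sum_{i=1}^2(\sigma_i-\log\sigma_i-1)\le\rho\Big\}.
$$

Its feasible set is a compact convex body with a smooth boundary of positive curvature. Hence $\Psi$ is smooth away from the origin, and $\nabla^2\Psi$ is positive semidefinite with the radial line as its kernel.

The maximizer is $\sigma_{1,2}=(1-(A\pm B)/\gamma)^{-1}$, where $\gamma>0$ is the optimal multiplier. On $\mathcal C$ this gives $\sigma_1>1\ge\sigma_2>0$. Therefore $\Psi_A=\sigma_1+\sigma_2$, $\Psi_B=\sigma_1-\sigma_2$ and $\Psi=A\Psi_A+B\Psi_B$ are positive. Part (i) follows from homogeneity and the compactness of the slice $B=1$.

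For (ii), note that

$$
\nabla^2(\Psi^2)=2\nabla\Psi\nabla\Psi^\top+2\Psi\nabla^2\Psi
$$

is positive definite and homogeneous of degree zero. It is thus at least $2cI$ on the convex cone $\{0\le A\le B,\ B>0\}$, for some $c\gtrsim1$.

If $\ell'=0$, take $t=0$. Otherwise let $A',B'$ belong to $\ell'$, and put $G'=G(\ell')$ and $t=G'/G(\ell)$. The function $\Psi^2$ has the same value at $(tA,tB)$ and $(A',B')$. Strong convexity gives

$$
G'-\Psi_AA'-\Psi_BB'\ \ge\ \frac{c\,(B'-tB)^2}{2G'},
$$

with the derivatives taken at $(A,B)$. Let $J=B'-\ell^\top K\ell'/B\ge0$. By (3),

$$
G'-\nabla G(\ell)^\top\ell'=(G'-\Psi_AA'-\Psi_BB')+\Psi_BJ\ \gtrsim\ \frac{(B'-tB)^2}{G'}+J.
$$

Finally, $\|\ell'-t\ell\|_K^2=(B'-tB)^2+2tBJ$ and $tB\lesssim G'$. This proves (ii). $\square$

**Proof of Proposition 2.3 for $\mathbb W$.** The matrix $V$ has spectral norm $C$ and satisfies $V^3=C^2V$. Hence

$$
\gamma(\gamma I-V)^{-1}=I+\frac{\gamma V+V^2}{\gamma^2-C^2}.
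$$

Since $\langle V,\widehat\Omega\rangle=2A$ and $\langle V^2,\widehat\Omega\rangle=B^2+C^2$, formula (8) becomes

$$
\Psi(A,B,C)=\min_{\gamma>C}\ \gamma\rho+\frac{\gamma\,(2\gamma A+B^2+C^2)}{\gamma^2-C^2}.\tag{9}
$$

On $\mathcal C$, the fraction is a power series in $1/\gamma$ with non-negative coefficients, and the coefficient of $1/\gamma$ is positive. So the objective has a positive second derivative in $\gamma$. It also diverges at both ends of $(C,\infty)$. By the implicit function theorem, its minimum is a smooth function near $\mathcal C$. Differentiating at the optimal $\gamma$ gives $\Psi_A>0$, $\Psi_B>0$ and $\Psi_C\ge0$. Part (i) again follows by compactness.

For (ii), assume $\ell'\ne0$. Let $S=\widehat\Omega^{1/2}$ and $V'=V(\ell')$, and let $\gamma,\gamma'$ be the optimal multipliers for $\ell,\ell'$. The objective in (8) is the maximum over square matrices $X$ of

$$
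\mathcal L_{\ell,\gamma}(X)=\operatorname{Tr}[X^\top VX]+\gamma\big(\rho-\|X-S\|_F^2\big).
$$

From now on, $X=\gamma(\gamma I-V)^{-1}S$ denotes the maximizer. Stationarity in $X$ and $\gamma$, together with the envelope theorem, gives

$$
VX=\gamma(X-S),\qquad\|X-S\|_F^2=\rho,\qquad\nabla G(\ell)^\top\ell'=\operatorname{Tr}[X^\top V'X]=\mathcal L_{\ell',\gamma'}(X).
$$

Let $t=\gamma'/\gamma$ and $u=\ell'-t\ell$. Half the gradient of $\mathcal L_{\ell',\gamma'}$ at $X$ equals $V'X-\gamma'(X-S)=V(u)X$. This concave quadratic has maximum $G(\ell')$, and $0\prec\gamma'I-V'\preceq2\gamma'I$. Therefore

$$
G(\ell')-\nabla G(\ell)^\top\ell'=\big\langle V(u)X,(\gamma'I-V')^{-1}V(u)X\big\rangle\ge\frac{\|V(u)X\|_F^2}{2\gamma'}.\tag{10}
$$

Let $X_i$ and $S_i$ denote the rows, indexed by $i=0,\dots,N$. Then $X_i=S_i+\ell_iX_0/\gamma$ for $i\ge1$, and

$$
\|V(u)X\|_F^2=\Big\|\sum_{i\ge1}u_iX_i\Big\|_2^2+\|u\|_2^2\|X_0\|_2^2.
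$$

Since $\gamma(\gamma I-V)^{-1}\ge I$ entrywise and $\widehat\Omega\ge0$, we have $\|X_0\|_2^2\ge\widehat\Omega_{00}=1$. Since $\|\ell\|_2<\gamma$,

$$
\|u\|_K=\Big\|\sum_{i\ge1}u_iS_i\Big\|_2\le\Big\|\sum_{i\ge1}u_iX_i\Big\|_2+\|u\|_2\|X_0\|_2.
$$

It follows that $\|u\|_{\mathbb W}^2\le3\|V(u)X\|_F^2$. Also $\gamma'\le G(\ell')/\rho$ by (9). Substituting both bounds in (10) proves (ii). $\square$

### A.2 Proofs of Section 3

**Proof of Lemma 3.2.** None of the implied constants below depends on $L$. Define

$$
Z=\sum_{e\text{ an isolated edge}}b_ea_e\in\mathbb R^k,\qquad\Xi=\frac{\delta n}{\sqrt k}.
$$

*Step 1: $Z$ is close to a linear function of $\theta$.* A pair is an isolated edge with probability $q=n^{-1}(1-1/n)^{2(n-2)}$, which lies in $[\exp(-2)/n,\,1/n]$. Thus $\mathbb E[Z\mid\theta]=\delta H\theta$, where $H=\frac q2\sum_ea_ea_e^\top$. For $x\in\mathbb R^k$,

$$
\sum_e(a_e^\top x)^2=(n-2)\frac nk\|x\|_2^2+\Big(\frac nk\sum_jx_j\Big)^2.
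$$

Since $n\ge4$, it follows that

$$
\frac{n}{30k}I\preceq H\preceq\frac nkI.\tag{11}
$$

Condition on $\theta$, and resample the edge status and the sign of one pair. The vector $Z$ can change only if the pair is an edge in one of the two copies, which has probability at most $2/n$. The change then flips one term, adds or removes one term, or adds or removes two terms. Each term has norm at most $2$, so the change has norm at most $4$. The Efron-Stein inequality, applied to each coordinate, gives

$$
\mathbb E\|Z-\delta H\theta\|_2^2\le\frac12\cdot\frac{n^2}{2}\cdot\frac2n\cdot16=8n.
$$

We have $n\delta^2\ge Lk/4$. By Markov's inequality, with probability at least $0.95$,

$$
\|Z-\delta H\theta\|_2\le13\sqrt n\le\frac{26}{\sqrt L}\,\Xi.\tag{12}
$$

*Step 2: two estimates for $F$.* At $\beta=0$, the $2n$ active losses equal $1$. By (5), $B\asymp\sqrt N$ there, so $F(0)\asymp\sqrt N$. Let $w=\nabla G(\ell(0))$ and $\lambda=\Psi_B/B\asymp N^{-1/2}$. By (3) and (4), every active sample $i$ has weight

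$$
w_i=w_0+\tfrac\lambda2\,\mathbf 1\{i\text{ has a twin}\},
$$

where $w_0\ge\Psi_A/\sqrt N$ does not depend on $i$. Expand $F(\beta)\ge w^\top\ell(\beta)$. The linear terms multiplying $w_0$ cancel within each slot, and those multiplying $\lambda/2$ sum to $-\lambda Z^\top\beta$. Hence, for some $c_1\gtrsim1$ and all $\beta$,

$$
F(\beta)\ge F(0)-\lambda Z^\top\beta+c_1\sqrt N\,\|\beta\|_2^2/k.\tag{13}
$$

Next consider $\beta=t\theta$ with $0\le t\le1/2$. By (5), the quantities $A/\sqrt N$, $B^2/N$ and $C^2/N$ are polynomials in $t$ of degree at most four with bounded coefficients. Moreover $B^2/N\ge C^2/N\ge1/32$. As $\Psi$ is smooth and homogeneous, $F(t\theta)/\sqrt N$ has a bounded second derivative. The derivative of $F(t\theta)$ at zero equals that of $w^\top\ell(t\theta)$. Therefore

$$
F(t\theta)\le F(0)-t\lambda Z^\top\theta+O(\sqrt N\,t^2).\tag{14}
$$

*Step 3: an accurate output is correlated with $\theta$.* Suppose that (12) holds and $F(\widehat\beta)\le(1+\varepsilon)F^\star$. This event has probability greater than $0.6$. For large $L$, (11) and (12) give $Z^\top\theta\ge\delta n/60$. Taking $t$ in (14) to be a small constant times $\delta$, we obtain

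$$
F^\star\le F(0)-2c_2\delta^2\sqrt N
$$

for some $c_2\gtrsim1$. Since $\varepsilon\le\delta^2/L$, we also have $\varepsilon F^\star\le c_2\delta^2\sqrt N$ for large $L$. Now (13) yields

$$
\lambda Z^\top\widehat\beta\ge\sqrt N\Big(c_2\delta^2+\frac{c_1\|\widehat\beta\|_2^2}{k}\Big)\ge2\sqrt{c_1c_2}\,\sqrt N\,\frac{\delta\|\widehat\beta\|_2}{\sqrt k}.
$$

In particular $\widehat\beta\ne0$, and $Z^\top\widehat\beta/\|\widehat\beta\|_2\ge2c_3\Xi$ for some $c_3\gtrsim1$. Choose $L$ so large that also $26/\sqrt L\le c_3$. Define

$$
v=\frac kn\,\frac{H\widehat\beta}{\|\widehat\beta\|_2},
$$

with $v=0$ when $\widehat\beta=0$. This is a deterministic function of $\widehat\beta$, and $\|v\|_2\le1$ by (11). On the event above, (12) gives $v^\top\theta\ge c_3\sqrt k$.

*Step 4: correlation requires information.* Let $\theta'$ be an independent copy of $\theta$. By symmetry and Hoeffding's inequality,

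$$
\mathbb P\big(v^\top\theta'\ge c_3\sqrt k\big)\le p_0:=\min\{1/2,\ \exp(-c_3^2k/2)\}.
$$

Let $\mathrm{kl}$ denote the binary relative entropy. The data processing inequality gives

$$
I(\theta;\widehat\beta)\ge\mathrm{kl}(0.6\,\|\,p_0)\ge\max\big\{\mathrm{kl}(0.6\,\|\,0.5),\ 0.3\,c_3^2k-\log2\big\}\gtrsim k.\qquad\square
$$

**Proof of Lemma 3.3.** Every entry of $K$ is either known in advance or determined by one question about one pair of slots: is this pair an isolated edge, and if so, what is its sign? We answer these questions with a more generous oracle.

When asked about a pair $e$ whose edge status is still unexposed, the oracle exposes that status. If $e$ is an edge, we call the query a *hit*. In that case the oracle also reveals $b_e$ and exposes the edge status, but not the sign, of every pair that meets $e$.

The transcript determines the answer for every exposed pair. Indeed, an exposed edge is either a hit, whose sign and surroundings are known, or it meets a hit and is therefore not isolated.

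Given $\theta$ and the past, an unexposed pair is an edge with probability $1/n$. The expected number of hits is thus at most $Q/n$. Let $P_\theta$ be the law of the transcript, including the algorithm's random seed, and let $P_0$ be its law when all signs are fair. Their conditional laws differ only when a sign is revealed. A sign with mean $x$ has relative entropy at most $x^2$ with respect to a fair sign, and here $|x|\le\delta$. By the chain rule,

$$
I(\theta;\widehat\beta)\le\mathbb E_\theta\,\mathrm{KL}(P_\theta\,\|\,P_0)\le\delta^2Q/n.\qquad\square
$$

The two lemmas prove Theorem 3.1 as shown in Section 3. When $d=1$ and $N$ is even, we have $k=1$ and $n=N/2$. There are then no zero losses, and the instance is an NW problem.

### A.3 Proofs of Section 4

**Proof of Lemma 4.2.** The denominator is positive whenever $p_i>0$, since $(K\ell)_i\ge\ell_i$. The first three claims are immediate.

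For the last claim, fix $u\in\mathbb R^N$. Put $y_i=\ell_i(Ku)_i/(K\ell)_i$ if $\ell_i>0$, and $y_i=0$ otherwise. Then

$$
\sigma:=B^2\,\mathbb E[(g^\top u)^2]=y^\top Ku=\sum_{i:\ell_i>0}\frac{(K\ell)_i}{\ell_i}\,y_i^2.
$$

On the support of $\ell$, we have $2y_iy_j\le y_i^2\ell_j/\ell_i+y_j^2\ell_i/\ell_j$. Multiplying by $K_{ij}\ge0$ and summing gives $y^\top Ky\le\sigma$. Since $K\succeq0$, the Cauchy-Schwarz inequality gives

$$
\sigma=y^\top Ku\le\|y\|_K\|u\|_K\le\sqrt\sigma\,\|u\|_K.
$$

Hence $\sigma\le\|u\|_K^2$. $\square$

**Proof of Proposition 4.3.** Let $q=B^2/\|\ell\|_1^2\ge1/N$. The number $\tau$ is a sum of $m$ independent geometric variables with success probability $q$. So $\mathbb E\tau\le mN$, and reading the columns costs at most another $mN$. Non-negativity of $\widehat w$ follows from Proposition 2.3(i). The equality $\widehat w^\top\ell=1$ follows from $\bar g^\top\ell=1$ and Euler's identity for $\Psi$.

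Put $\widetilde B=\|\ell\|_1\sqrt{m/\tau}$. The ratio $B^2/\widetilde B^2=q\tau/m$ has mean $1$ and variance at most $1/m$. As $\max\{A,C\}\le B$,

$$
\zeta:=|B/\widehat B-1|\le|B/\widetilde B-1|\le|B^2/\widetilde B^2-1|,\qquad\text{so}\qquad\mathbb E\zeta^2\le1/m.
$$

Define $a=\Psi_A/\Psi$, $c=\Psi_C/\Psi$ and $b=B\Psi_B/\Psi=1-Aa-Cc$. Let $\widehat a,\widehat c,\widehat b$ be the values of these functions at $(A,\widehat B,C)$. With $w=\nabla G(\ell)/G(\ell)$, we have

$$
w=a\,\omega+b\,\mathbb E[g]+c\,\ell/C,\qquad\widehat w=\widehat a\,\omega+\widehat b\,\bar g+\widehat c\,\ell/C,\qquad0\le\widehat b\le1.
$$

The derivatives of $a$ and $c$ with respect to $B$ are continuous on $\mathcal C$ and homogeneous of degree $-2$. Hence they are $O(B^{-2})$. Integrating between $B$ and $\widehat B$ gives

$$
|\widehat a-a|+|\widehat c-c|\lesssim\zeta/B,\qquad\text{and then}\qquad|\widehat b-b|\lesssim\zeta .
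$$

For every $u\in\mathbb R^N$, we have $|\omega^\top u|\le\|u\|_K$, $|\mathbb E[g]^\top u|\le\|u\|_K/B$ and $|\ell^\top u|/C\le\|u\|_2$. The last bound is needed only for $\mathbb W$, since $c=\widehat c=0$ for $\mathbb D$. Thus

$$
|(\widehat w-w)^\top u|\lesssim\frac{\zeta\,\|u\|_\varphi}{B}+\big|(\bar g-\mathbb E[g])^\top u\big|.
$$

The accepted indices are independent with law $p$, so Lemma 4.2 gives

$$
\mathbb E\big[((\widehat w-w)^\top u)^2\big]\lesssim\frac{\|u\|_\varphi^2}{mB^2}\asymp\frac{\|u\|_\varphi^2}{m\,G(\ell)^2}.
$$

Take $u=\ell'-t\ell$, with $t$ from Proposition 2.3(ii). Since $(\widehat w-w)^\top\ell=0$, the left side equals $\mathbb E[(\widehat w^\top\ell'-\mu)^2]$. The right side is $O(r(r-\mu)/m)$. $\square$

**Proof of Lemma 4.4.** We use two facts about a real log-concave variable [14, Lemmas 5.4 and 5.5]: $\mathbb P(s\ge\mathbb Es)\ge1/e$, and its density is at most $1/\sigma$.

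Let $U(t)=\mathbb P(s\ge t)$, $p=U(0)$ and $a=\mathbb Es_+=\int_0^\infty U$. The two facts give $p\ge1/e-1/30>1/3$ and

$$
a\ge\int_0^{\sigma/3}\Big(\frac13-\frac t\sigma\Big)dt=\frac\sigma{18}.
$$

Consequently $\mathbb Es_-=a-\mathbb Es\le2a$.

The tail $U$ is log-concave. It has the same value at zero, and the same integral over $[0,\infty)$, as $pe^{-pt/a}$. The logarithm of their ratio is concave and vanishes at zero. Their difference is therefore first non-negative and then non-positive, and

$$
\mathbb E\min\{s_+,1\}=\int_0^1U\ge a(1-e^{-p/a})\ge(1-e^{-1/3})\min\{a,1\}.
$$

On the other hand, $\mathbb E\min\{s_-,1\}\le2\min\{a,1\}$. Convexity of the exponential gives the pointwise bound

$$
e^{-\chi(s)}-1\le-(1-e^{-1})\min\{s_+,1\}+(e^{1/12}-1)\min\{s_-,1\}.
$$

Take expectations, and use $(1-e^{-1})(1-e^{-1/3})>0.179$ and $2(e^{1/12}-1)<0.174$. $\square$

**Proof of Lemma 4.5.** By (2) and Proposition 2.3(i), there is a constant $M\ge1$ such that $\|\ell\|_2/M\le G(\ell)\le M\sqrt N\|\ell\|_2$ for all $\ell\ge0$. Since $G$ is monotone and sublinear, it is also $M\sqrt N$-Lipschitz on the orthant.

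Let $C_*=\inf_\beta\|\ell(\beta)\|_2>0$. Then $C_*/M\le F^\star\le M\sqrt NC_*$. The set

$$
\mathcal E=\{\beta:\|\ell(\beta)\|_2\le2M^2\sqrt NC_*\}
$$

is known to the algorithm, is convex, and has non-empty interior. It contains every $\beta$ with $F(\beta)\le2F^\star$. On $\mathcal E$ we have $F\le RF^\star$, where $R=2M^4N$.

The image $\ell(\mathcal E)$ is bounded. Choose finitely many points of $\mathcal E$ whose images form a net of it with radius $\eta C_*/(2M^2\sqrt N)$. Some point of $\mathcal E$ has $F\le(1+\eta/2)F^\star$, so one of the chosen points has $F\le(1+\eta)F^\star$. Let $\mathcal P$ be the convex hull of the chosen points and a small closed ball contained in $\mathcal E$. $\square$

**Proof of Theorem 4.1.** Every $\pi_t$ is log-concave. Under $\pi_t$, the affine function $s_t$ either vanishes identically or satisfies the hypotheses of Lemma 4.4. Hence, on every run,

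$$
\int\exp\Big(-\sum_{t=1}^T\chi(s_t)\Big)d\pi_1=\prod_{t=1}^T\int e^{-\chi(s_t)}\,d\pi_t\le1.
$$

Let $\beta^\circ$ minimize $F$ over $\mathcal P$, and put $\mathcal Q=(1-\eta/R)\beta^\circ+(\eta/R)\mathcal P$. By convexity, $F\le(1+2\eta)F^\star$ on $\mathcal Q$. Also $\pi_1(\mathcal Q)=(\eta/R)^d$. Restrict the integral above to $\mathcal Q$ and apply Jensen's inequality:

$$
\sum_{t=1}^T\frac1{\operatorname{vol}\mathcal Q}\int_{\mathcal Q}\chi(s_t(\beta))\,d\beta\ \ge\ -d\log(R/\eta).\tag{15}
$$

Fix $\beta\in\mathcal Q$, and condition on the history up to the choice of $\beta_t$. Apply Proposition 4.3 with $\ell=\ell(\beta_t)$ and $\ell'=\ell(\beta)$, and write $\xi=\widehat w_t^\top\ell'-\mu$. We have $\mu\le r\le1+2\eta\le2$. Our choice of $m$ gives

$$
\mathbb E\xi^2\le\kappa^2h\,(1+2\eta-\mu).
$$

Since $\widehat w_t\ge0$ and the losses are convex,

$$
s_t(\beta)\le\frac{\widehat w_t^\top(\ell'-\ell)}{h}=\frac{\mu-1+\xi}{h}.
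$$

*Case 1: $\mu\ge1-2h$.* Then $\mathbb E\xi^2\le4\kappa^2h^2$. As $\chi(s)\le s_+$,

$$
\mathbb E\chi(s_t(\beta))\le\frac{2\eta+\mathbb E|\xi|}{h}\le4\kappa.
$$

*Case 2: $\mu<1-2h$.* Put $y=1-\mu-h>h$, so that $1+2\eta-\mu\le4y$. Use $\chi(s)\le-\frac1{12}+(s+1)_+$ and $(\xi-y)_+\le\xi^2/(4y)$ to obtain

$$
\mathbb E\chi(s_t(\beta))\le-\frac1{12}+\frac{\mathbb E\xi^2}{4yh}\le-\frac1{12}+\kappa^2.
$$

Call round $t$ *bad* if $F(\beta_t)>(1+4h)F^\star=(1+\varepsilon)F^\star$. Since $h\le1/8$, a bad round has

$$
\mu\le r<\frac{1+2\eta}{1+4h}\le1-2h.
$$

So Case 2 applies in a bad round, for every $\beta\in\mathcal Q$. In all rounds, therefore,

$$
\mathbb E\chi(s_t(\beta))\le4\kappa-\tfrac1{12}\mathbf 1\{t\text{ is bad}\}.
$$

Take expectations in (15). Exchanging them with the integral is allowed because $\chi$ is bounded below. The probability that a uniformly random round is bad is then at most

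$$
48\kappa+\frac{12\,d\log(R/\eta)}{T}\le\frac1{10}.
$$

The expected number of queries is at most $2mNT$. Stop the algorithm if it would exceed $20mNT$ queries, which happens with probability at most $1/10$. The resulting algorithm succeeds with probability at least $4/5$ and has cost $O(Nd\log(N/\varepsilon)/\varepsilon)$.

If $\varepsilon\ge1/N$, this cost is $O(Nd\log N/\varepsilon)$. If $\varepsilon<1/N$, or if the bound exceeds $N^2$, read all of $K$ instead. $\square$

### A.4 Proofs of Section 5

**Proof of Proposition 5.1.** Index the coordinates of $\beta$ by $\mathbb F_q^2$. For each of the $q^4$ polynomials $P$ of degree at most three over $\mathbb F_q$, let $x_P$ be the indicator of its graph divided by $\sqrt q$, and let $\ell_P(\beta)=(x_P^\top\beta)^2$. Add one sample with constant loss $1$. The vectors $x_P$ have unit norm, and their pairwise inner products lie in $[0,3/q]$.

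Fix $P\ne P'$ and take $\beta=x_P+x_{P'}$. The losses $\ell_P$ and $\ell_{P'}$ lie in $[1,4]$, and all other polynomial losses are at most $36/q^2$. Hence $C\asymp1$.

Compare the matrix (4) with no twins to the one whose only twins are $P$ and $P'$. By (5), we have $B\asymp1$ for both. Adding the twins raises $B^2$ by at least $1$ and leaves $A$ and $C$ unchanged. By Proposition 2.3(i), it raises $F(\beta)$ by a factor at least $1+3\varepsilon_1$, for a constant $\varepsilon_1\in(0,1/3)$.

No function can approximate both objectives within relative error $\varepsilon_1$. A valid $\widehat F$ therefore distinguishes the matrix without twins from every matrix with one such pair. If the pair is uniformly random, an algorithm of cost $Q$ encounters it with probability at most $Q/\binom{q^4}{2}$. This probability must be at least $1/3$, so $Q=\Omega(N^2)$. $\square$

**Proof of Proposition 5.2.** Let $n=N/2$ and $\omega=0$. Formula (7) then gives $\bar F(\beta)=\Psi(0,1)\|\ell(\beta)\|_K$. Let $K$ be block diagonal, with one block for each response value. Start with both blocks equal to

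$$
K_0=(1-s)\frac{n}{n-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{n}\Big)+sI,\qquad0<s<\frac1{32n\Lambda^2}.
$$

This matrix has unit diagonal and entries at least $-1/(n-1)$, and $\mathbf 1^\top K_0\mathbf 1=sn$.

Choose one block and one pair $i\ne j$ in it uniformly at random, and add $1/4$ to $K_{ij}$ and $K_{ji}$. Let $x_\perp$ be the projection of $x$ orthogonal to $\mathbf 1$. Then

$$
\tfrac12x_ix_j\ge-\tfrac18(x_i-x_j)^2\ge-\tfrac14\|x_\perp\|_2^2,
$$

so the modified block is still positive definite.

If the modified block has response $1$, then

$$
\|\ell(\beta)\|_K^2=\big(sn+\tfrac12\big)(1-\beta)^4+sn\,(1+\beta)^4.
$$

This equals $16sn<1/(2\Lambda^2)$ at $\beta=1$, and it is at least $1/2$ for $\beta\le0$. Every $\Lambda$-approximate minimizer is therefore positive. By symmetry, it is negative when the other block is modified.

An algorithm of cost $Q$ finds the modified pair with probability at most $Q/(n(n-1))$. Until it does, it behaves as on the unmodified matrix. Its output thus has the correct sign with probability at most $\frac12+Q/(n(n-1))$. Hence $Q\ge n(n-1)/6=\Omega(N^2)$. $\square$
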